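# Greedy meets local search for unweighted $k$-set cover: the exact ratio and a barrier for size-based potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unweighted $k$-set cover problem asks for a smallest cover of $n$ elements by given sets, each of size at most $k$. The greedy ratio $H_k=\sum_{i=1}^k\frac1i$ has been lowered several times by local search. Levin proved a bound of $H_k-\frac{196}{390}$ for one such algorithm and left a sharper analysis open. We show that its worst-case ratio is exactly $H_k-\frac{11}{20}$ for every $k\ge4$.

We then bound what other objectives and larger swaps can achieve. Consider a search that maximizes $\sum_S\varphi(|S|)$ over disjoint covers, for an arbitrary function $\varphi$. A step may change $s$ sets of size at least three and any number of smaller sets. For every $k\ge3$, every $\varphi$ and $s=o(\log n)$, the locality gap of this search is at least $H_k-\frac56+\frac1k$. This is tight for $k=3$, and within $\frac1{48}$ of the best published approximation ratio for $k=4$. Even when $s$ is a small constant fraction of $n$, depending on $k$, the locality gap is at least $H_k-\frac32+\frac2k$.

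## 1 Introduction

An instance of the UNWEIGHTED $k$-SET COVER PROBLEM consists of a set $E$ of $n$ elements and a family $\mathcal F$ of subsets of $E$, each of size at most $k$, whose union is $E$. We seek a subfamily of minimum size that covers $E$, and we denote this size by $opt$. As usual, we assume that $\mathcal F$ is closed under taking subsets, so that covers may be taken to be disjoint.

The greedy algorithm has ratio $H_k$ [2, 9, 13], and Trevisan [16] showed that a ratio of $\ln k-O(\ln\ln k)$ is hard to achieve. A sequence of papers obtained ratios of the form $H_k-c$. Duh and Fürer [3] reached $c=\frac12$ by *semi-local optimization*, which changes a few 3-sets at a time and recomputes the smaller sets by matching. Levin [11] added a local search over 4-sets and proved $c=\frac{196}{390}$. He expected this analysis not to be tight, and he conjectured that local search in the earlier phases would help further. Athanassopoulos, Caragiannis and Kaklamanis [1] and Fürer and Yu [4] followed that route, using the set packing heuristic of Hurkens and Schrijver [8]. Their constants tend to $0.5902$ and $0.6402$ for large $k$. To our knowledge, the ratios of [4] are the best published for $k\ge4$.

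Every objective used in these algorithms depends only on the sizes of the chosen sets. Examples are the number of $j$-sets, the number of singletons and the total number of sets. Such objectives can also be mixed, as in non-oblivious local search [10]. Levin and Yovel [12] showed that mixing helps on a special class of instances. It is therefore natural to ask how large $c$ can become with the best objective and with large swaps.

The earlier lower bounds for the unweighted problem concern particular objectives. Duh and Fürer showed that larger swaps do not take their objective below $\frac43$ for $k=3$, and Fürer and Yu gave examples for their own algorithm. The closest general result is due to Gupta, Lee and Li [7]. They prove a locality gap of $H_k-\Theta(\log^2k/k)$ for the *weighted* problem, for concave potentials and bounded swaps. Their instances use costs adapted to the potential, so their bound does not apply to unit costs.

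We first determine the ratio of Levin's algorithm (Theorem 1). We then prove lower bounds for all size-based potentials, with no concavity or monotonicity assumption, and with semi-local steps allowed (Theorems 2 and 3). The table omits additive $\epsilon$ terms, and its last column omits $O(1/k)$ terms.

| | $k=3$ | $k=4$ | $k=5$ | $k=6$ | large $k$ |
|---|---|---|---|---|---|
| Levin's algorithm, bound of [11] | | 1.5808 | 1.7808 | 1.9474 | $H_k-0.5026$ |
| Its exact ratio (Theorem 1) | | 1.5333 | 1.7333 | 1.9000 | $H_k-0.5500$ |
| Best published ratio [3, 4] | 1.3333 | 1.5208 | 1.7333 | 1.8667 | $H_k-0.6402$ |
| Locality lower bound (Theorem 2) | 1.3333 | 1.5000 | 1.6500 | 1.7833 | $H_k-0.8333$ |

A *$j$-set* is a member of $\mathcal F$ with $j$ elements, and a *$j$-packing* is a collection of disjoint $j$-sets. The union of a collection $\mathcal A$ is denoted by $V(\mathcal A)$. A *partition* of $R\subseteq E$ always means a partition into nonempty members of $\mathcal F$. For a function $f$ of set sizes we write $f(\mathcal P)=\sum_{S\in\mathcal P}f(|S|)$.

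**Paper overview:** Section 2 recalls semi-local optimization and Levin's Algorithm A. Section 3 determines the ratio of Algorithm A. Section 4 defines size-based search and reduces an arbitrary potential to a few elementary ones. Sections 5 and 6 prove the lower bounds for small and for linear-size swaps. Section 7 discusses what remains open.

## 2 Semi-local optimization and Algorithm A

The semi-local optimization algorithm [3] uses only sets of size at most three. It starts from a maximal 3-packing, and it always covers the other elements optimally by 2-sets and 1-sets. A step deletes at most one 3-set and inserts at most two. The step is accepted if the cover gets smaller, or if it keeps its size and has fewer 1-sets. We use the following result of [3], in the form given in [11, Proposition 1].

**Proposition 1.** *Suppose that an optimal partition of a 3-set cover instance has $b_i$ sets of size $i$. Then semi-local optimization returns at most $b_1+b_2+\frac43b_3$ sets, of which at most $b_1$ are 1-sets.*

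Let $\sigma(R)$ be the least number of 1-sets in a partition of $R$, and call a partition *lean* if it attains this number. Larger sets can be split into 2-sets and 3-sets, so some lean partition has only parts of size at most three. The next lemma extends an observation of [4] from unit weights to other weights.

**Lemma 1.** *Let $f$ be nondecreasing, with $f(1)=f(2)=1$ and $f(3)\le2$. Let $j\ge3$. For every partition $\mathcal P$ of $R$ with parts of size at most $j$, there is a lean partition $\mathcal P'$ with parts of size at most $j$ and $f(\mathcal P')\le f(\mathcal P)$.*

*Proof.* Fix a lean partition $\mathcal Q$. Among the partitions $\mathcal P'$ that satisfy the bounds on size and weight, take one with the fewest 1-sets. Subject to that, maximize the number of its 2-sets that lie inside a part of $\mathcal Q$.

If $\mathcal P'$ is not lean, then some $\{x\}\in\mathcal P'$ lies in a part $T\in\mathcal Q$ that has another element $y$. Let $y\in S\in\mathcal P'$. Moving $y$ from $S$ to $\{x\}$ does not increase the weight. It reduces the number of 1-sets unless $S$ is a 2-set $\{y,z\}$. If $z\notin T$, this move improves the second criterion. If $z\in T$, merging $\{x\}$ and $S$ improves the first criterion without increasing the weight. Every case contradicts the choice of $\mathcal P'$. $\square$

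We will use the weights
$$w(0)=0,\qquad w(1)=w(2)=1,\qquad w(3)=\tfrac43,\qquad w(4)=\tfrac{23}{15},\qquad w(5)=\tfrac{26}{15}.$$

**Lemma 2.** *On a set $R$, semi-local optimization returns a lean partition. Its size is at most $w(\mathcal P)$ for every partition $\mathcal P$ of $R$ with parts of size at most three.*

*Proof.* If $\mathcal P$ has $b_1$ 1-sets, then $w(\mathcal P)=(|R|+|\mathcal P|+b_1)/3$. By Lemma 1 with $f\equiv1$ and $j=3$, a single partition minimizes both $|\mathcal P|$ and $b_1$. Apply Proposition 1 to that partition. $\square$

For $j\ge2$, a $j$-packing $\mathcal A$ in $R$ satisfies $\sigma(R\setminus V(\mathcal A))\ge\sigma(R)$. We call $\mathcal A$ *admissible* if equality holds. By Lemma 2, this is the requirement of [3, 11] that choosing $\mathcal A$ must not raise the number of 1-sets. A subcollection of an admissible packing is admissible.

In the following algorithm, each phase acts on the elements that are still uncovered.

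**Algorithm A** [11]:

1. For $j=k,\dots,6$, select a maximal $j$-packing.
2. Select a maximal admissible 5-packing.
3. Select a maximal admissible 4-packing such that no exchange of one set for two yields an admissible 4-packing.
4. Finish by semi-local optimization.

Its ratio is the supremum over all instances and all choices that these rules permit.

## 3 The exact ratio of Algorithm A

We compare the algorithm with a reference partition that is updated after each phase. The update uses a variant of the blocking forest of Fürer and Yu [4].

Let $\mathcal P$ be a partition of $R$ without 1-sets, and suppose that $R'\subseteq R$ also has a partition without 1-sets. Given a collection $\mathcal C$ of disjoint 2-sets and 3-sets in $R'$, define the *core* of $O\in\mathcal P$ to be $(O\cap R')\setminus V(\mathcal C)$. Choose $\mathcal C$ so that no core has exactly one element and, subject to this, $|V(\mathcal C)|$ is minimum. Such a collection exists, because a partition of $R'$ into 2-sets and 3-sets leaves all cores empty.

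The collection $\mathcal C$ and the nonempty cores form a partition $\mathcal Q$ of $R'$ without 1-sets. We call the 2-sets of $\mathcal C$ *links* and its 3-sets *triples*. We view each link as an edge, possibly a loop, between the parts of $\mathcal P$ that contain its elements.

**Lemma 3.** *The links form a forest on $\mathcal P$. Each tree has at most one node with a nonempty core, called its root. A rooted tree meets no triple. If there are $\tau$ triples and $u$ unrooted trees, then $u\ge2\tau$.*

*Proof.* To *release* a link means to delete it from $\mathcal C$, so that its elements join the cores. In each of the following three situations we shrink $V(\mathcal C)$, and every core that grows ends with at least two elements. Hence none of these situations occurs.

- The links contain a cycle. Release its links.
- A tree has two *anchors* that are not elements of the same triple, where an anchor is a nonempty core or an element of a triple. Release the path between their nodes, which may have length zero. Remove each of the two anchors that belongs to a triple from that triple, leaving a 2-set.
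- A triple lies within one tree. Delete the triple, and release the smallest subtree that contains the nodes it meets.

Thus a rooted tree has only one anchor, every tree meets at most one triple, and every triple meets at least two trees. $\square$

**Lemma 4.** *Suppose that the parts of $\mathcal P$ have size at most five. Let $0\le\mu\le\frac13$ and $g(x)=w(x)-1-\mu(x-2)$. Let $r_K$ be the size of the nonempty core of a rooted tree $K$. Then*
$$w(\mathcal Q)+\mu|R\setminus R'|-w(\mathcal P)\le\sum_{K\text{ rooted}}g(r_K)-\sum_{O\in\mathcal P}g(|O|).\tag{1}$$

*Proof.* The number of links is $|\mathcal P|$ minus the number of trees. Counting elements and weights therefore gives
$$\begin{aligned}
\sum_O(|O|-2)&=|R\setminus R'|+3\tau-2u+\sum_K(r_K-2),\\
w(\mathcal P)&=|\mathcal P|+\mu\sum_O(|O|-2)+\sum_Og(|O|),\\
w(\mathcal Q)&=|\mathcal P|-u+\tfrac43\tau+\mu\sum_K(r_K-2)+\sum_Kg(r_K).
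\end{aligned}$$
So the left side of (1) minus the right side equals $\tau(\frac43-3\mu)-u(1-2\mu)$. By Lemma 3 this is at most $\tau(\mu-\frac23)\le0$. $\square$

**Lemma 5.** *Let $j\in\{4,5\}$. Let $R$ be the uncovered set just before Algorithm A selects its $j$-packing $\mathcal A$, and let $R'=R\setminus V(\mathcal A)$. For every partition $\mathcal P$ of $R$ with parts of size at most $j$, there is a partition $\mathcal Q$ of $R'$ with parts of size at most $j-1$ such that*
$$|\mathcal A|+w(\mathcal Q)\le w(\mathcal P).$$

*Proof.* By Lemma 1 we may assume that $\mathcal P$ is lean. Add $\sigma(R)$ dummy elements to both $R$ and $R'$, and let each dummy form a 2-set with every original element of $R$. A $j$-packing is admissible exactly when the elements it leaves uncovered, dummies included, have a partition without 1-sets. Pair the 1-sets of $\mathcal P$ with the dummies. Since $w(1)=w(2)$, neither this pairing nor the deletion of the dummies at the end changes any weight.

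Now construct $\mathcal Q$ as above. A core of size $j$ could be added to $\mathcal A$ admissibly, contrary to maximality. So all parts of $\mathcal Q$ have size at most $j-1$.

Assume that $j=5$, and take $\mu=\frac15$. Then $g(2)=0$ and $g(3)=g(4)=g(5)=\frac2{15}$. A core is contained in its root, so the right side of (1) is at most zero. Since $\mu|R\setminus R'|=|\mathcal A|$, the claim follows.

Assume that $j=4$, and take $\mu=\frac4{15}$. Then $g(2)=g(4)=0$ and $g(3)=\frac1{15}$. Call a rooted tree *bad* if its root has size four and its core has size three. If there are $B$ bad trees, then (1) gives
$$w(\mathcal Q)+\tfrac{16}{15}|\mathcal A|\le w(\mathcal P)+\tfrac1{15}B.$$
It remains to show that $B\le|\mathcal A|$.

In each bad tree $K$ we find an element $z_K\in V(\mathcal A)$ with the following property. Once $z_K$ is uncovered, $\mathcal Q$ can be rearranged within $K$ to cover $z_K$ and to have the whole root as a part, without creating a 1-set.

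Let $x_0$ be the element of the root outside its core. If $x_0\in V(\mathcal A)$, take $z_K=x_0$. Otherwise $x_0$ lies in a link. Follow a path from the root to another leaf, with links
$$\{x_0,y_1\},\ \{x_1,y_2\},\ \dots,\ \{x_{h-1},y_h\},$$
where $x_i$ and $y_i$ lie in the same part of $\mathcal P$. The last node has at least two elements, exactly one link, an empty core and no element of a triple. It therefore contains an element $z_K\in V(\mathcal A)$. Replace the links of the path by $\{y_1,x_1\},\dots,\{y_{h-1},x_{h-1}\},\{y_h,z_K\}$, and add $x_0$ to the core. This is the required rearrangement.

Suppose that some $A\in\mathcal A$ contains $z_K$ and $z_{K'}$ for two different bad trees. Replace $A$ by the two roots, rearrange both trees, and cover the other two elements of $A$ by one 2-set. This is an admissible exchange of one set for two, which Phase 3 excludes. Hence $B\le|\mathcal A|$. $\square$

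**Theorem 1.** *For every $k\ge4$, the approximation ratio of Algorithm A is exactly $H_k-\frac{11}{20}$.*

*Proof. Upper bound.* Fix an optimal partition. For $k=4$, Lemmas 5 and 2 bound the cost by $\frac{23}{15}\,opt=(H_4-\frac{11}{20})\,opt$.

Let $k\ge5$. Give the price $1/j$ to each element covered by a $j$-set in Phase 1. Consider an optimal set $O$, and let $r\le5$ be the number of its elements left after this phase. An element that is covered while $O$ has at least $i$ uncovered elements has price at most $1/\max\{i,6\}$. So the prices in $O$ sum to at most $H_k-H_5+\frac{5-r}6$.

Apply Lemma 5 twice and then Lemma 2, starting from the remainders of the optimal sets. The later phases cost at most the sum of $w(r)$ over the optimal sets. For $r=0,\dots,5$, the quantity $\frac{5-r}6+w(r)$ takes the values
$$\tfrac56,\quad\tfrac53,\quad\tfrac32,\quad\tfrac53,\quad\tfrac{17}{10},\quad\tfrac{26}{15}.$$
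The ratio is therefore at most $H_k-H_5+\frac{26}{15}=H_k-\frac{11}{20}$.

*Lower bound.* First let $k=4$. Take the graph $K_{3,3}$. Create an element $(v,e)$ for each incident vertex and edge, and an element $z_v$ for each vertex. The family consists of the following sets and their subsets.

- For each vertex $v$, the set $A_v$ contains $z_v$ and the three elements $(v,e)$.
- For each edge $e=uv$, the set $O_e$ contains $(u,e)$, $(v,e)$ and two new elements.
- For each vertex $v$, the set $O_v$ contains $z_v$ and three new elements, which form a *row*.
- The six rows are split into two groups of three. Each group has a *transversal* 3-set, with one element from each of its rows.

The 15 sets $O_e$ and $O_v$ partition the 60 elements, so $opt=15$.

The six sets $A_v$ form a maximal admissible 4-packing. After the removal of one $A_v$, the only available 4-sets are $A_v$ and $O_v$, and they intersect. So Phase 3 may select this packing. Nine 2-sets and the two groups remain.

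Semi-local optimization may start with the two transversals, using four sets for each group and no 1-set. Covering a group by three sets requires inserting all three of its rows, so no step is accepted. The total cost is $6+9+8=23$.

For $k>4$, take $k!$ disjoint copies. For each $j=5,\dots,k$, add one new element to every optimal set, and partition these new elements into additional $j$-sets. The algorithm may select exactly these $j$-sets, for $j=k,\dots,5$. Each selection is maximal. It is also admissible, since the remainders of the optimal sets form a partition without 1-sets. The ratio is $\frac{23}{15}+\sum_{j=5}^k\frac1j=H_k-\frac{11}{20}$. $\square$

## 4 Size-based semi-local search

A *size-based potential* is an arbitrary function $\varphi:\{1,\dots,k\}\to\mathbb R$. Two partitions of $E$ are *$s$-neighbors* if their symmetric difference contains at most $s$ sets of size at least three. There is no limit on the changes to 1-sets and 2-sets.

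A partition $\mathcal A$ is *$(\varphi,s)$-optimal* if $\varphi(\mathcal B)\le\varphi(\mathcal A)$ for every $s$-neighbor $\mathcal B$. The *locality gap* is the supremum of $|\mathcal A|/opt$ over all instances and all such partitions.

Our lower bounds use finite lists of instances. On a finite list, the lexicographic order defined by several potentials is also defined by one weighted sum of them. The bounds therefore hold for lexicographic objectives too.

Subtracting $\varphi(1)x$ from $\varphi(x)$ changes the potential of all partitions of $E$ equally. We thus assume that $\varphi(1)=0$. We use the elementary potentials
$$h_t(x)=\max\{x-t,0\}\quad(1\le t<k),\qquad \nu(1)=0,\quad\nu(x)=x\ \ (x\ge2).$$
Every partition without 1-sets maximizes $\nu$.

**Lemma 6.** *Fix $\varphi$ and $\beta\ge0$. Define successively*
$$\lambda_t=\max\Big\{0,\ \varphi(t+1)-\beta\nu(t+1)-\sum_{i<t}\lambda_ih_i(t+1)\Big\},\qquad t=1,\dots,k-1.$$
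*Put $\psi=\beta\nu+\sum_t\lambda_th_t$ and $L=\{x:\psi(x)=\varphi(x)\}$. Then $1\in L$, and $t+1\in L$ whenever $\lambda_t>0$. Moreover, a partition $\mathcal A$ is $(\varphi,s)$-optimal if it satisfies the following conditions.*

1. *The sizes of its parts belong to $L$.*
2. *It is $(h_t,s)$-optimal whenever $\lambda_t>0$.*
3. *It has no 1-set if $\beta>0$.*

*Proof.* We have $\psi(1)=0$, $h_t(t+1)=1$, and $h_i(t+1)=0$ for $i>t$. Hence $\psi(t+1)\ge\varphi(t+1)$, with equality if $\lambda_t>0$. For an $s$-neighbor $\mathcal B$ of $\mathcal A$, the three conditions give $\varphi(\mathcal B)\le\psi(\mathcal B)\le\psi(\mathcal A)=\varphi(\mathcal A)$. $\square$

Let $\ell(i)$ be the largest member of $L$ that is at most $i$. Where a construction calls for sets of size $i$, we will use sets of size $\ell(i)$. This can only increase the number of sets. It also respects the relevant thresholds:
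$$\lambda_t>0\ \text{ and }\ i>t\quad\Longrightarrow\quad\ell(i)>t.\tag{2}$$

As in [7], we describe an instance by a bipartite graph of maximum degree at most $k$, with sides $\mathcal O$ and $\mathcal A$. The elements are the edges. Each vertex is identified with its set of edges, and $\mathcal F$ consists of all subsets of vertices. Both sides are then partitions of $E$, and $opt\le|\mathcal O|$.

Fix $t$. Call $A\in\mathcal A$ *big* if $|A|>t$, and *small* otherwise. Given a partition $\mathcal B$, let $X$ be the union of those parts of $\mathcal B$ that have more than $t$ elements and lie in no set of $\mathcal A$. Each such part lies in a set of $\mathcal O$. Write $d_X$ for degrees in the edge set $X$.

The parts of $\mathcal B$ inside a set $A\in\mathcal A$ have total size at most $|A|-d_X(A)$. Since $h_t$ is nondecreasing and superadditive, we obtain
$$h_t(\mathcal B)-h_t(\mathcal A)\le\sum_{O\in\mathcal O}\max\{d_X(O)-t,0\}-\sum_{A\text{ big}}\min\{d_X(A),|A|-t\}.\tag{3}$$

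## 5 The lower bound for small swaps

**Lemma 7.** *Suppose that each $O\in\mathcal O$ has at most $t$ edges to small sets, and call $O$ full if it has exactly $t$. Suppose that each big set $A$ has at most $|A|-t-1$ edges to full sets. If $X$ is a forest, then $h_t(\mathcal B)\le h_t(\mathcal A)$.*

*Proof.* Root each tree of $X$ at a vertex of $\mathcal O$. Call an edge $OA\in X$ *charged* if $A$ is big, and either $O$ is full or $O$ is the parent of $A$.

A big set $A$ has one parent. It therefore has at most $\min\{d_X(A),|A|-t\}$ charged edges.

At a full set $O$, the uncharged edges of $X$ lead to small sets, so there are at most $t$ of them. At any other $O$, they lead to small sets or to the parent of $O$, so there are at most $(t-1)+1$. Thus every $O$ has at least $\max\{d_X(O)-t,0\}$ charged edges. Counting the charged edges from both sides shows that the right side of (3) is at most zero. $\square$

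A *lift* of a multigraph $G_0$ replaces every vertex by the same number of copies, and every edge by a perfect matching between the copies of its ends. The next lemma is standard, and its proof follows Margulis [14].

**Lemma 8.** *For every finite bipartite multigraph $G_0$ there is a constant $C$ with the following property. For every integer $\gamma\ge2$, some lift of $G_0$ has at most $C^\gamma$ edges and no cycle of length at most $\gamma$.*

*Proof.* Choose matrices $M_e$, one for each edge, that freely generate a subgroup of $SL_2(\mathbb Z)$. For some integer $C_0$, all products of at most $\gamma$ of these matrices and their inverses have entries of absolute value at most $C_0^\gamma$. Put $q=C_0^\gamma+2$. Then no nonempty reduced word of length at most $\gamma$ equals the identity modulo $q$.

Index the copies of each vertex by $SL_2(\mathbb Z/q\mathbb Z)$. For each edge $e=OA$ and each index $M$, join $(O,M)$ to $(A,MM_e)$. A cycle in this lift gives a reduced word of the same length that equals the identity modulo $q$. Each vertex has at most $q^4$ copies, which gives the size bound. $\square$

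**Theorem 2.** *Fix $k\ge3$ and $\epsilon>0$. For every $s\ge1$ there is a finite list of unweighted $k$-set cover instances, each with $2^{O(s)}$ elements, with the following property. For every size-based potential $\varphi$, one of the instances has a $(\varphi,s)$-optimal partition of size at least*
$$\Big(H_k-\frac56+\frac1k-\epsilon\Big)\,opt.$$
*Consequently, for every $\varphi$ and every swap size $s=o(\log n)$, the locality gap is at least $H_k-\frac56+\frac1k$.*

*Proof.* Fix a positive integer $r\ge1/\epsilon$, and put $N=3(r+1)\,k!$. We build a multigraph $G_0$ with $|\mathcal O|=N$ by modifying the following *standard layout*.

Each $O\in\mathcal O$ has $k$ edges, with labels $2,3,\dots,k,k$ in this order. For each of these $k$ positions, with label $i$, its $N$ edges are distributed among $N/\ell(i)$ new vertices of $\mathcal A$, each of degree $\ell(i)$. A position with label $i$ contributes at least $1/i$ to $|\mathcal A|/N$. These lower bounds sum to $H_k-1+\frac1k$.

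The choice of $\beta$, and hence of $L$, and the modification depend on $\varphi(2)$ and $\varphi(3)$.

- **Case 1: $\varphi(2)\le0$.** Take $\beta=0$. Then $\lambda_1=0$. Attach every edge with label 2 to its own vertex of degree one. This position now contributes $1$ in place of $\frac12$.

- **Case 2: $\varphi(2)>0$ and $\varphi(3)\ge2\varphi(2)$.** Take $\beta=0$. Then $\lambda_1=\varphi(2)$ and $\lambda_2=\varphi(3)-2\varphi(2)$, so $2,3\in L$.

  Mark one third of $\mathcal O$. Attach the label-2 edges of marked sets to vertices of degree one, and pair the other label-2 edges at vertices of degree two. This position now contributes $\frac13+\frac13=\frac12+\frac16$.

  In every other position, spread the edges of marked sets as evenly as possible. A vertex there has degree $\ell\ge3$, and it receives at most $\lceil\ell/3\rceil\le\ell-2$ such edges.

- **Case 3: $\varphi(2)>0$ and $\varphi(3)<2\varphi(2)$.** Take $\beta=\min\{\varphi(2)/2,\ 2\varphi(2)-\varphi(3)\}$. Then $\lambda_1=\varphi(2)-2\beta$ and $2\in L$. Also,
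  $$\varphi(3)-3\beta-2\lambda_1=\beta-\big(2\varphi(2)-\varphi(3)\big)\le0,$$
  so $\lambda_2=0$. If $\lambda_1>0$, then this expression is zero and $3\in L$.

  Discard the first two positions, whose labels are 2 and 3. Arrange $\mathcal O$ in sequences of $r+1$ sets, and join consecutive sets through new vertices of $\mathcal A$ of degree two. Each $O$ gets at most two new edges. The new vertices contribute $\frac r{r+1}\ge1-\epsilon$ in place of $\frac12+\frac13$.

In every case, $|\mathcal A|/N\ge H_k-\frac56+\frac1k-\epsilon$.

Apply Lemma 8 with $\gamma=(2r+1)ks$, and keep the names $\mathcal O$ and $\mathcal A$ for the sides of the lift. Degrees, labels, marks and the ratio $|\mathcal A|/|\mathcal O|$ are preserved. The graph $G_0$ depends on $\varphi$ only through the case and the set $L$. So we obtain a finite list of instances of size $2^{O(s)}$.

Conditions 1 and 3 of Lemma 6 hold by construction. To check condition 2, let $\lambda_t>0$ and let $\mathcal B$ be an $s$-neighbor of $\mathcal A$. Let $D$ be the union of the sets of size at least three in their symmetric difference. Then $|D|\le ks$.

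First assume that $t\ge2$. By (2), edges with labels above $t$ lead to big sets. Since $t<k$, each $O$ has at most $t-1$ edges to small sets. This also holds in Case 3, where $t\ge3$ and the new edges replace labels 2 and 3. Hence no set is full. Moreover $X\subseteq D$, so $X$ is a forest, and Lemma 7 applies.

Now assume that $t=1$. Then we are in Case 2 or Case 3, and $3\in L$. In Case 2 the full sets are the marked sets, and each big $A$ has at most $|A|-2$ edges to them. In Case 3 there are no small sets. So the degree conditions of Lemma 7 hold.

Let $Y$ be the set of edges at vertices of $\mathcal A$ of degree at most two. In both cases, $Y$ is a union of vertex-disjoint paths with at most $2r$ edges each. An edge of $X\setminus Y$ lies in a set of $\mathcal A\setminus\mathcal B$ of size at least three, so $X\subseteq D\cup Y$. A cycle in $X$ would consist of between one and $ks$ edges of $D$, separated by subpaths of $Y$. Its length would be at most $(2r+1)ks=\gamma$. Hence $X$ is a forest, and Lemma 7 applies again.

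By Lemma 6, $\mathcal A$ is $(\varphi,s)$-optimal. Finally, a swap size that is $o(\log n)$ is at most $s$ on all instances of the list once $s$ is large. Letting $\epsilon$ tend to zero gives the last assertion. $\square$

For $k=3$ the bound is $\frac43$. Semi-local optimization is a search of the present kind, with $s=3$ and a lexicographic objective, and it attains this value [3].

## 6 The lower bound for swaps of linear size

For set packing, swaps of logarithmic size are stronger than swaps of constant size [5, 6, 15]. We now show that even much larger swaps save only an additive constant here. Sparse random instances were used for a similar purpose, for set packing, in [6, 15].

**Lemma 9.** *Let $N$ be a multiple of $k!$, let $\ell_1,\dots,\ell_k\in\{1,\dots,k\}$, and put $\delta_0=1/(12ek^22^k)$. There are $k$ divisions of $\{1,\dots,N\}$ into blocks, the $j$-th into blocks of size $\ell_j$, such that every set $S$ with $|S|\le\delta_0N$ satisfies*
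$$\sum_B\max\{|B\cap S|-1,0\}\le2|S|.$$
*The sum runs over the blocks of all $k$ divisions.*

*Proof.* Obtain the divisions by cutting independent uniformly random orderings into consecutive blocks. Fix $S$ of size $p$, where $1\le p\le\delta_0N$. Reveal the $kp$ positions of its members one at a time. The sum counts the steps that land in a block already hit.

Conditionally on the past, each step does so with probability at most $kp/(N-p)\le2kp/N$. So the inequality fails for $S$ with probability at most $2^{kp}(2kp/N)^{2p}$. The probability that it fails for some $S$ is at most
$$\sum_{1\le p\le\delta_0N}\Big(\frac{eN}p\Big)^p2^{kp}\Big(\frac{2kp}N\Big)^{2p}\le\sum_{p\ge1}\big(4ek^22^k\delta_0\big)^p=\sum_{p\ge1}3^{-p}<1.\qquad\square$$

**Theorem 3.** *For every $k\ge3$ there is $\delta>0$ such that the following holds for every multiple $n$ of $k\cdot k!$. For every size-based potential $\varphi$, some unweighted $k$-set cover instance with $n$ elements has a $(\varphi,\delta n)$-optimal partition of size at least $\left(H_k-\frac32+\frac2k\right)opt$.*

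*Proof.* Apply Lemma 6 with $\beta=\max\{\varphi(2),0\}/2$. Then $\lambda_1=0$, and $2\in L$ if $\beta>0$. Put $N=n/k$ and $\delta=\delta_0/k$. Apply Lemma 9 with the $k$ block sizes
$$\ell(3),\ \ell(4),\ \dots,\ \ell(k),\ \ell(k),\ \ell(k).$$
Let $\mathcal O=\{1,\dots,N\}$, let $\mathcal A$ have a vertex for each block of each division, and join every block to its members. The graph has $n$ edges, and $|\mathcal A|/N\ge H_k-\frac32+\frac2k$. Conditions 1 and 3 of Lemma 6 hold.

Let $\lambda_t>0$, so that $2\le t<k$. By (2), each $O$ has at most $t-2$ edges to small sets. Consider a $\delta n$-neighbor $\mathcal B$ of $\mathcal A$. Let $S$ be the set of vertices of $\mathcal O$ that meet $X$, and let $m$ be the number of edges of $X$ at big sets.

Each vertex of $S$ contains a part of $\mathcal B\setminus\mathcal A$ of size greater than $t\ge2$. Thus $|S|\le\delta n=\delta_0N$. The first sum in (3) is
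$$\sum_{O\in S}(d_X(O)-t)\le m+(t-2)|S|-t|S|=m-2|S|.$$
The second sum is at least the number of big sets that meet $X$. By Lemma 9, this number is at least $m-2|S|$. Hence $h_t(\mathcal B)\le h_t(\mathcal A)$, and Lemma 6 completes the proof. $\square$

## 7 Concluding remarks

Theorem 1 settles the question of [11] about the ratio of Algorithm A. For $k=5$ it shows that this algorithm already achieves the ratio $\frac{26}{15}$, later approached in [4] with larger swaps.

Theorems 2 and 3 concern the worst local optimum of a size-based potential, and they are not hardness results. They do not cover specially chosen starting solutions, steps that leave the potential unchanged, or potentials that use more information than set sizes.

A greedy start with arbitrary tie-breaking does not help when $\varphi$, extended by $\varphi(0)=0$, is convex. In that case $L=\{1,\dots,k\}$ in the proof of Theorem 2. For every $j$, each $O$ then has at most $j$ elements in sets of $\mathcal A$ of size at most $j$. So the greedy algorithm itself may return $\mathcal A$.

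We have not shown that Theorem 2 is tight for $k\ge4$. It remains open to find the best size-based potential for these values of $k$, and to determine how much of the difference between Theorems 2 and 3 large swaps can realize.
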